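\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}

\newcommand{\inter}[2]{\ensuremath{[#1\!:\!#2]}}
\newcommand{\epslow}{\ensuremath{\epsilon_\mathrm{low}}}
\newcommand{\epshigh}{\ensuremath{\epsilon_\mathrm{high}}}
\newcommand{\epsopt}{\ensuremath{\epsilon_\mathrm{opt}}}
\newcommand{\range}{\ensuremath{(\epslow,\epshigh)}}
\newcommand{\nxt}{\ensuremath{\mathsf{next}}}
\newcommand{\lead}{\ensuremath{\mathsf{lead}}}
\newcommand{\ans}{\ensuremath{\mathsf{ans}}}
\newcommand{\ind}[1]{\hspace*{#1em}}

\begin{document}

\begin{center}
\textbf{\Large Linear Time $\mathbf{L_\infty}$ Approximation of Sorted Data by\\[3pt]
Step Functions and Piecewise Polynomials of Fixed Degree}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\subsubsection*{Abstract}
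We show that an optimal $L_\infty$ $b$-step approximation of $n$ weighted points, presorted by their distinct independent coordinates, can be found deterministically in $\Theta(n)$ time and space on a real RAM, for every $b$.
This improves Stout's bound of $\Theta(n+\log n\cdot b(1+\log(n/b)))$, which is $\Theta(n\log n)$ when $b$ is proportional to $n$.
The linear bound continues to hold when the steps are replaced by polynomials of any fixed degree $d$, with no continuity required between pieces.
The implied constants are large, but depend only on $d$.
Reduced isotonic regression of presorted weighted data in the $L_\infty$ norm also takes linear time.

\medskip
\noindent
\textbf{Keywords}: step function; piecewise polynomial approximation; maximum error histogram; reduced isotonic regression; parametric search; interval tree of common tangents

\section{Introduction}

Replacing a long sequence of measurements by a few simple pieces is the basic operation in building histograms, segmenting time series, and fitting curves.
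This paper concerns the version where the number of pieces is prescribed and the largest weighted error is minimized.
Write \inter{i}{j} for the integers from $i$ to $j$.
The data are real triples $(x_i,y_i,w_i)$, $i\in\inter{1}{n}$, with $x_1<\dots<x_n$ and $w_i>0$.
A \textit{$b$-piece function of degree $d$} is obtained by cutting \inter{1}{n} into at most $b$ intervals and assigning to each a polynomial of degree at most $d$.
Its value $f_i$ is the value at $x_i$ of the polynomial assigned to the interval containing $i$.
Adjacent pieces need not join.
Such a function is an \textit{optimal $L_\infty$ approximation} iff no other one has smaller error $\max_i w_i|f_i-y_i|$.
For $d=0$ these are the \textit{$b$-step functions}, and one can take $x_i=i$.

For step functions and sorted \textit{unweighted} data, Fournier and Vigneron~\cite{FV1} gave a $\Theta(n)$ algorithm.
With weights, $O(n\log n)$ time was reached by randomized~\cite{Liu} and deterministic~\cite{CW2,FV2} algorithms, and linear time is possible for constant $b$, even without sorting~\cite{BDK}.
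The best bound we know of for sorted weighted data is Stout's $\Theta(n+\log n\cdot b(1+\log(n/b)))$~\cite{StoutStep}.
It is linear for $b=O(n/(\log n\log\log n))$ and grows to $\Theta(n\log n)$ as $b$ increases.
Piecewise linear functions, with and without weights, were studied by Chen and Wang~\cite{CW1}.
For $d\geq1$ we know of no earlier algorithm that is linear for all $b$, even for unweighted data.
We give an algorithm for sorted weighted data that takes $\Theta(n)$ time for all $b$ and every fixed $d$.

\section{$L_\infty$ $b$-Piece Approximation}

The algorithm has three parts:
\begin{enumerate}
\item For a given error bound, build in linear time an interval tree which decides, in $O(K^{1/16})$ time, whether $K$ consecutive points can be a single piece.
\item Use the tree to find how far a piece can extend from each starting point, in constant amortized time per point.
\item Carry out both computations with the error left unknown, on blocks of increasing length, using the finished blocks to speed up the feasibility tests that narrow down the error.
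\end{enumerate}
The third part is Megiddo's parametric search~\cite{Megiddo} combined with Frederickson's idea of tests that get faster as the search proceeds~\cite{Fred,FZ}; see also~\cite{FBS}.
Stout~\cite{StoutStep} likewise interleaves tests with the construction of an interval tree.
Frederickson's path algorithm evaluates the cost of an interval in constant time, whereas here that cost is the optimum of a linear program.
The first two parts, which are our main contribution, overcome this.
Both rest on the fact that distinct polynomials of degree at most $d$ meet at most $d$ times.
The result is:

\begin{theorem}\label{thm:main}
Fix $d\geq0$.
Given weighted data with $x_1<\dots<x_n$ and any number of pieces $b\geq1$, an optimal $L_\infty$ $b$-piece approximation of degree $d$ can be determined deterministically in $\Theta(n)$ time and space on a real RAM.
The implied constants depend only on $d$.
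\end{theorem}

The only operations on reals are $+,-,\times,\div$ and comparisons, and no general position is assumed.
Below, ``polynomial'' means one of degree at most $d$, and $\lead(p)$ is the coefficient of $x^d$ in $p$.

Given $\epsilon\geq0$, let $l_i=y_i-\epsilon/w_i$ and $u_i=y_i+\epsilon/w_i$.
The \textit{upper} and \textit{lower constraints} at $i$ are $p(x_i)\leq u_i$ and $p(x_i)\geq l_i$.
A polynomial \textit{fits} $S\subseteq\inter{1}{n}$ iff it satisfies both constraints at every index of $S$, and $S$ is \textit{fittable} iff some polynomial fits it.
Any set of at most $d+1$ indices is fittable.
Call $\epsilon$ \textit{feasible} iff \inter{1}{n} can be cut into at most $b$ fittable intervals.
For each way of cutting, the least error is the optimum of a linear program, so the feasible values form a closed ray $[\epsopt,\infty)$.

Let $\nxt(i)$ be the least $j$ such that \inter{i}{j} is not fittable, or $n+1$ if there is none.
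This function is nondecreasing, so $\epsilon$ is feasible iff the \textit{greedy path} $1,\nxt(1),\nxt(\nxt(1)),\ldots$ reaches $n+1$ in at most $b$ moves.
In Sections~\ref{sec:extreme}--\ref{sec:pieces}, $\epsilon$ is a fixed number.

\subsection{Extreme Polynomials}\label{sec:extreme}

We summarize a fittable set by two polynomials that touch its upper and lower constraints alternately.
Such polynomials are classical in the theory of Tchebycheff systems~\cite{KS}.
For $d=1$ they are the lines of greatest and least slope, familiar from on-line line fitting~\cite{ORourke}.

For a sign $\sigma=\pm1$, indices $a_0<\dots<a_d$ form a \textit{$\sigma$-contact tuple} of $p$ iff
\[
p(x_{a_k})=y_{a_k}+\sigma(-1)^{d-k}\epsilon/w_{a_k}\qquad\text{for } k\in\inter{0}{d}.
\]

\begin{fact}\label{f:dominate}
Suppose $a$ is a $\sigma$-contact tuple of $p$, and $q$ fits $\{a_0,\dots,a_d\}$.
Then $\sigma\,\lead(q)\leq\sigma\,\lead(p)$, with equality only if $q=p$.
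Further, $\sigma q(x)\leq\sigma p(x)$ for all $x>x_{a_d}$.
\end{fact}

To see this, let $g=\sigma(q-p)$, so that $(-1)^{d-k}g(x_{a_k})\leq0$ for all $k$.
By Lagrange interpolation, both $\lead(g)$ and $g(x)$, for $x>x_{a_d}$, have the form $\sum_k\lambda_k g(x_{a_k})$ with $(-1)^{d-k}\lambda_k>0$.
Every term is $\leq0$, and the sum is 0 only if $g$ has $d+1$ zeros.

\begin{fact}\label{f:extreme}
If $S$ is fittable and $|S|\geq d+1$, then exactly one polynomial $p_S^\sigma$ fits $S$ and has a $\sigma$-contact tuple in $S$.
For $S'\subseteq S$ with $|S'|\geq d+1$, we have $p_{S'}^\sigma=p_S^\sigma$ iff $S'$ contains a $\sigma$-contact tuple of $p_S^\sigma$.
\end{fact}

The polynomials fitting $S$ form a nonempty compact polytope.
Let $p$ maximize $\sigma\,\lead$ on it.
By linear programming duality there are numbers $\mu_i$, at most $d+1$ of them nonzero, such that $\sigma\,\lead(g)=\sum_{i\in S}\mu_i g(x_i)$ for every polynomial $g$, where $\mu_i>0$ only if $p(x_i)=u_i$ and $\mu_i<0$ only if $p(x_i)=l_i$.
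Exactly $d+1$ are nonzero, since otherwise a monic $g$ of degree $d$ could vanish at all the corresponding points.
They are therefore $\sigma$ times the Lagrange coefficients above, and their signs show that their indices form a $\sigma$-contact tuple.
Uniqueness follows by applying Fact~\ref{f:dominate} in both directions, and the assertion about $S'$ follows from uniqueness.

The coordinatewise minimum of two $\sigma$-contact tuples of one polynomial is again such a tuple.
Hence $p_S^\sigma$ has a coordinatewise least $\sigma$-contact tuple in $S$, denoted $a^\sigma(S)$.
When an interval slides to the right, so does this tuple:

\begin{fact}\label{f:monotone}
Let $F$ and $F'$ be fittable intervals, each with at least $d+1$ indices, such that $\min F\leq\min F'$ and $\max F\leq\max F'$.
Then $a^\sigma(F)\leq a^\sigma(F')$ in every coordinate.
\end{fact}

Write $a,a'$ for the two tuples, let $g=\sigma(p_{F'}^\sigma-p_F^\sigma)$, and suppose that $a'_k<a_k$.
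The $d+2$ indices
\[
a'_0<\dots<a'_k<a_k<\dots<a_d
\]
all lie between $\min F'$ and $\max F$, so both polynomials fit them.
Thus $(-1)^{d-j}g(x_{a'_j})\geq0$ for $j\leq k$, and $(-1)^{d-j}g(x_{a_j})\leq0$ for $j\geq k$.
That is, $g$ alternates weakly in sign on $d+2$ points.
Its divided difference of order $d+1$ on these points is 0 and has strictly alternating coefficients, so every term vanishes and $g=0$.
Now $a$ and $a'$ are contact tuples of the same polynomial.
Their coordinatewise minimum lies in $F$ and is smaller than $a$ in coordinate $k$, a contradiction.

\subsection{Interval Tree of Common Tangents}\label{sec:tree}

The \textit{span} of a nonempty set $G$ of indices is the real interval $[x_{\min G},x_{\max G}]$.
A polynomial is an \textit{upper tangent} of $G$ iff it satisfies all upper constraints in $G$ and satisfies at least one with equality.
An index where equality holds is a \textit{touching index}.
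Lower tangents are defined symmetrically, and everything in this subsection holds for them with the inequalities reversed.

The next fact is a form of the theorem on common tangents of well-separated sets (see~\cite{BHJ,SZ}).
We prove it directly since the data may be degenerate.

\begin{fact}\label{f:tangent}
Nonempty sets $G_0,\dots,G_d$ with disjoint spans have a unique common upper tangent $q$.
Choose a touching index $t_k\in G_k$ for each $k$.
If $p\neq q$ satisfies the upper constraints at $t_0,\dots,t_d$, then $p<q$ on the entire span of some $G_k$.
\end{fact}

For existence, use induction on the number of sets with more than one element.
If there are none, interpolate.
Otherwise let $G_j$ be such a set, and for $i\in G_j$ let $q_i$ be a common upper tangent when $G_j$ is replaced by $\{i\}$.
A difference $q_i-q_{i'}$ is $\geq0$ somewhere and $\leq0$ somewhere in each of the other $d$ spans, so it has a zero in each.
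It is therefore identically 0, or has no zero in the span of $G_j$.
Hence one of the $q_i$ is lowest throughout that span.
It satisfies every upper constraint in $G_j$ and touches at its own index, so it can serve as $q$.

Next, $p-q$ has at most $d$ zeros, so it has none in some span.
It is $\leq0$ at the touching index there, and thus negative on the whole span.
Such a $p$ touches no index of that set, which proves uniqueness.

The tree has branching factor $m>d$, a power of 2 that depends only on $d$ and is chosen in Section~\ref{sec:query}.
Its \textit{nodes} of height $h$ are those intervals \inter{(k-1)m^h+1}{km^h} that are contained in \inter{1}{n}; there may be several roots.
The leaves are the single indices.
An interval of length $K$ is the union of $O(1+\log K)$ nodes, which can be listed in that much time.

The \textit{record} of a nonleaf node $v$ contains, for every set of $d+1$ of its children, their common upper and lower tangents, each with one touching index per child.
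Let $N(v)$ be the set of all these touching indices.
A record has constant size.

Given a polynomial $p$, a child $G$ of $v$ is \textit{cleared} iff some set of $d+1$ children that includes $G$ has an upper tangent $q$ with $p(x_i)\leq q(x_i)$ for all $i\in G$.
The other children are the \textit{upper suspects}.
Every upper constraint in $v$ that $p$ violates lies in an upper suspect.

\begin{fact}\label{f:suspects}
If $p$ satisfies the upper constraints at $N(v)$, then $v$ has at most $d$ upper suspects.
They can be found from the record of $v$ in $O(\log|v|)$ time.
\end{fact}

By Fact~\ref{f:tangent}, any $d+1$ children include one that is cleared, giving the first assertion.
For the second it suffices, given $g=p-q$, to split a child into $O(1)$ intervals on whose spans $g$ has constant sign ($-$, $0$, or $+$).
Do this for the derivatives $g^{(d)},\dots,g',g$ in turn.
The first is constant.
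On a span where $g^{(j+1)}$ has constant sign, $g^{(j)}$ is monotone, so two binary searches split the interval into at most three on whose spans $g^{(j)}$ has constant sign.

\subsection{Querying and Constructing the Tree}\label{sec:query}

As in a partition tree for halfspace queries~\cite{Mat}, a query needs to examine only a few children of a node.
Their number does not depend on $m$, so a large $m$ gives a small exponent.

\begin{fact}\label{f:query}
For a suitable $m$ the following hold.
\begin{enumerate}
\item[(a)] Let $S$ be given as a union of $O(1)$ intervals, with $|S|\geq d+1$, and suppose the records of all nodes contained in $S$ are known.
In $O(|S|^{1/16})$ time one can decide whether $S$ is fittable and, if so, find $p_S^\sigma$.
\item[(b)] The record of $v$ can be computed from those of its proper descendants in $O(|v|^{1/16})$ time.
\end{enumerate}
\end{fact}

One procedure handles both problems.
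For (a), a set $S$ is \textit{admissible} iff $|S|\geq d+1$, and its answer $\ans(S)$ is $p_S^\sigma$, or \textsf{none} if $S$ is not fittable.
For (b), fix $d+1$ children of $v$ and consider their upper tangent, the lower one being symmetric.
A subset $S$ of their union is admissible iff it meets each of them, and $\ans(S)$ is the common upper tangent of the $d+1$ intersections.
In this case only upper constraints and upper suspects are considered, while in (a) both kinds are.

For each admissible $S$ there is a set $W\subseteq S$, with $|W|\leq d+2$, such that for all admissible $S'\subseteq S$:
\begin{enumerate}
\item[(i)] either $\ans(S')=\ans(S)$, or $\ans(S')$ is a polynomial violating a constraint in $W\setminus S'$;
\item[(ii)] if $\ans(S')=\ans(S)$, then every set between $S'$ and $S$ has this answer too.
\end{enumerate}
There are three cases.
If $S$ is not fittable in (a), Helly's theorem in $\mathbb{R}^{d+1}$ gives a subset $W$ that is not fittable, and (i) and (ii) are immediate.
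If $S$ is fittable in (a), let $W$ be a $\sigma$-contact tuple of $p_S^\sigma$.
If $p_{S'}^\sigma$ fits $W$ then Fact~\ref{f:dominate}, used in both directions, gives $p_{S'}^\sigma=p_S^\sigma$.
This proves (i), and (ii) follows from Fact~\ref{f:extreme}.
In (b), let $W$ consist of one touching index of $\ans(S)$ in each child.
Since $\ans(S')$ touches in every child, it is not strictly below $\ans(S)$ throughout any of the $d+1$ spans, so Fact~\ref{f:tangent} gives (i).
Uniqueness gives (ii).

\begin{figure}[t]
\noindent{\sffamily\small
\ind{2}solve($L$)\quad\{$L$ is a list of nodes whose union $S$ is admissible; returns $\ans(S)$\}\\
\ind{4}if every node of $L$ is a leaf then return $\ans(S)$, found by exhaustive search\\
\ind{4}$L'$ = the leaves of $L$, together with the indices in $N(v)$ for every nonleaf $v$ of $L$\\
\ind{4}repeat $d+3$ times\\
\ind{6}$p$ = solve($L'$); if $p$ = none then return none\\
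\ind{6}add to $L'$ the suspects, with respect to $p$, of every nonleaf $v$ of $L$\\
\ind{4}return $p$\par}
\caption{Answering a query}\label{fig:solve}
\hrulefill
\end{figure}

The procedure, given in Figure~\ref{fig:solve}, follows Clarkson's recursive algorithm for linear programming~\cite{Clarkson}, with the sets $N(v)$ in place of his random sample.
The exhaustive search tries every $(d+1)$-tuple as the contact tuple or the touching indices, interpolates, and checks all constraints, in $O(|L|^{d+2})$ time.
The union of $L'$ is admissible because each $N(v)$ is a subset of $v$ with at least $d+1$ indices.
Each $p$ satisfies the constraints at the leaves of $L$ and at every $N(v)$, so Fact~\ref{f:suspects} applies, and all constraints of $S$ that $p$ violates lie in the nodes then added.
By (i), each iteration with a wrong answer adds a new element of $W$ to the union of $L'$.
Thus some iteration has the right answer, and by (ii) so does the last.

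For the time, let $h=\lfloor\log_m|S|\rfloor$ and $\kappa=2d(d+3)+2$.
The initial list has $O(h+1)$ nodes, of height at most $h$.
Passing from $L$ to $L'$ lowers the maximum height, multiplies the number of nonleaves by at most $\kappa$, and adds $O(1)$ leaves per nonleaf of $L$.
Hence there are $O((d+3)^h)$ calls, and every list has length $O((h+1)\kappa^h)$.
Apart from its recursive calls, each call takes $O(((h+1)\kappa^h)^{d+2})$ time.
The total is $O(\gamma^h)$, where $\gamma=2(d+3)\kappa^{d+2}$.
The implied constant depends on $m$, but $\gamma$ does not.
Taking $m$ to be a power of 2 with $m\geq\gamma^{16}$ gives $\gamma^h\leq|S|^{1/16}$, proving Fact~\ref{f:query}.

Consequently the records at height $h$ take $O(n/m^{15h/16})$ time in all, and the entire tree takes $O(n)$.
Given the tree, doubling followed by binary search finds $\nxt(i)$ in $O((\nxt(i)-i)^{1/8})$ time.
Call this a \textit{direct move}.
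Building the tree and following the greedy path by direct moves tests any given $\epsilon$ in $O(n)$ time.
If $\epsilon$ is feasible this also yields an approximation, with the polynomial for each piece supplied by Fact~\ref{f:query}(a), or by interpolation if the piece has at most $d$ indices.

\subsection{Finding Maximal Pieces}\label{sec:pieces}

The search needs $\nxt(i)$ for all $i$, and making a direct move from each would be too slow.
For $i$ with $\nxt(i)\leq n$, the interval $F_i=\inter{i}{\nxt(i)-1}$ is fittable and has at least $d+1$ indices.
Define the \textit{profile} of $i$ to be the vector of $2d+3$ indices
\[
c(i)=\bigl(\nxt(i),\;a^{+}(F_i),\;a^{-}(F_i)\bigr).
\]
By Fact~\ref{f:monotone}, every coordinate $c_k(i)$ is nondecreasing in $i$.
This is useful because a profile can be computed from any set known to contain it, ignoring the rest of $F_i$.

\begin{fact}\label{f:profile}
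Let $C\subseteq\inter{i}{n}$ be given as a union of $O(1)$ intervals, and suppose it contains all coordinates of $c(i)$.
Given the records of the nodes contained in $C$, one can compute $c(i)$ in $O(|C|^{1/8})$ time.
\end{fact}

Let $j=\nxt(i)$, $C'=C\cap F_i$, and $p^\sigma=p_{F_i}^\sigma$.
By convexity, every number in $[p^-(x_j),p^+(x_j)]$ is the value at $x_j$ of a polynomial fitting $F_i$, so this interval is disjoint from $[l_j,u_j]$.
Since $C'$ contains both contact tuples, Fact~\ref{f:dominate} shows that any polynomial fitting $C'$ has its value at $x_j$ in this interval.
Thus $C'$ is fittable and $C'\cup\{j\}$ is not, and binary search on the initial parts of $C$ finds $j$.
One more query for each $\sigma$ finds $p^\sigma$, which equals $p_{C'}^\sigma$ by Fact~\ref{f:extreme}.

The tuple $a=a^\sigma(F_i)$ is found from right to left.
Suppose $a_{k+1},\dots,a_d$ are known, and for $z\in C'$ consider the set
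$(C'\cap\inter{i}{z})\cup\{a_{k+1},\dots,a_d\}$.
If $z\geq a_k$ it contains $a$.
If $z<a_k$ it contains no $\sigma$-contact tuple of $p^\sigma$: any such tuple is $\geq a$ and so has at least $d-k+1$ indices larger than $z$, while the set has only $d-k$.
By Fact~\ref{f:extreme}, at most one query distinguishes these cases, so binary search finds $a_k$.
In all there are $O(\log|C|)$ queries, each taking $O(|C|^{1/16})$ time, which proves Fact~\ref{f:profile}.

We compute profiles in the usual divide-and-conquer order for monotone optima (see~\cite{SMAWK}).
The \textit{level} of $i$ is the largest $s$ such that $2^s$ divides $i$, and its \textit{neighbors} are $i-2^s$ and $i+2^s$.
Neighbors that lie in \inter{1}{n} have higher levels than $i$.
When both neighbors have profiles, the set
\[
C_i=\inter{i}{n}\;\cap\;\bigcup_{k}\,\inter{c_k(i-2^s)}{c_k(i+2^s)}
\]
contains all coordinates of $c(i)$.
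There are at most $n/2^s$ indices of level $s$, spaced $2^{s+1}$ apart.
For each $k$ the differences $c_k(i+2^s)-c_k(i-2^s)$ telescope, so the sets $C_i$ at level $s$ have total size $O(n)$.
By concavity, summing over all $i$ for which $C_i$ is defined,
\begin{equation}\label{eq:sum}
\sum_i|C_i|^{1/8}=\sum_{s\geq0}O\bigl((n/2^s)^{7/8}\,n^{1/8}\bigr)=O(n).
\end{equation}

\subsection{Feasibility Tests}\label{sec:tests}

Now $\epsilon$ varies.
We first test $\epsilon=0$ in $O(n)$ time, and stop if it is feasible.
Otherwise we maintain bounds $\epslow<\epsopt\leq\epshigh$, starting from $\epslow=0$ and $\epshigh=\max_i w_i|y_i|$.
Testing a value in \range\ makes it the new \epshigh\ if it is feasible, and the new \epslow\ if not.
The polynomials in a record interpolate values $y_i\pm\epsilon/w_i$, so their coefficients are affine functions of $\epsilon$, and they are stored in that form.

Let $B_t=m^{2^t}$.
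The \textit{$t$-blocks} are obtained by cutting \inter{1}{n} after every multiple of $B_t$.
An index $i$ of a block $Q$ is \textit{closed in $Q$} iff $\nxt(i)\in Q$.
The closed indices form an initial part of $Q$.
The \textit{shortcut} of a closed index $i$ consists of the first index in $i,\nxt(i),\nxt(\nxt(i)),\ldots$ that is not closed in $Q$, together with the number of moves needed to reach it.
An \textit{entry} of $Q$ is a closed index that is $\leq\nxt(\min Q)$.
Since \nxt\ is nondecreasing, a move into $Q$ from its left lands on an entry or on an index that is not closed.

A block is \textit{prepared} iff the following are stored and are correct for every $\epsilon\in\range$:
the records of the nodes it contains, the number of closed indices, their profiles, and the shortcuts of the entries.
Shrinking \range\ preserves this.
Any other block is \textit{blank}, and whatever was stored for it is ignored.
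The search runs in stages, and after stage $t$,
\begin{equation}\label{eq:blank}
\text{the blank $t$-blocks have total length } O(n/B_t^2),
\end{equation}
with a constant independent of $t$.
Initially all 0-blocks are blank, which satisfies (\ref{eq:blank}) because $B_0=m$ is a constant.

\begin{fact}\label{f:test}
Suppose (\ref{eq:blank}) holds, and $t=0$ or $B_t<n$.
Then any $\epsilon\in\range$ can be tested in $O(n/B_t^{7/8})$ time.
\end{fact}

There are $O(n/B_t)$ blocks.
First compute temporary records, for this $\epsilon$ only, at all nodes not contained in a prepared block.
Such a node lies in a blank block or is longer than $B_t$.
By Fact~\ref{f:query}(b), the former take $O(n/B_t^2)$ time in total and the latter $O(n/B_t^{15/16})$.
Stored records are evaluated at $\epsilon$ only when they are accessed.

Now follow the greedy path, taking the shortcut at any entry of a prepared block and otherwise making a direct move.
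At most one direct move starts in each prepared block, so there are $O(n/B_t)$ direct moves altogether.
Their lengths sum to at most $n$, so by concavity they take $O((n/B_t)^{7/8}n^{1/8})=O(n/B_t^{7/8})$ time.

\subsection{Search for the Optimal Error}\label{sec:search}

The stages are $t=1,\dots,\tau$, where $\tau$ is the least $t\geq1$ with $B_t\geq n$.
Fix a stage and write $A=B_{t-1}$ and $B=B_t=A^2$.
The $(t-1)$-blocks will be called \textit{old}; there are $O(n/A)$ of them.
An index of a $t$-block $Q$ is \textit{new} iff it is closed in $Q$ but is not a closed index of a prepared old block.
To prepare $Q$ we perform the following \textit{tasks}, arranged in $O(\log B)$ rounds.
\begin{enumerate}
\item[(R1)] For $h=1,\dots,\log_m B$, one round computes the records of the nodes of height $h$ in $Q$ that are not contained in a prepared old block.
Each node is a task.
\item[(R2)] One task finds the closed indices of $Q$, by binary search for the last $i\in Q$, if any, such that \inter{i}{\max Q} is not fittable.
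\item[(R3)] For $s=\lg B-1,\dots,0$, one round computes the profiles of the new indices of level $s$.
Each index $i$ is a task.
It uses Fact~\ref{f:profile} with $C=C_i$ if both neighbors of $i$ are closed indices of $Q$.
Otherwise the task is \textit{exceptional} and uses $C=\inter{i}{\max Q}$.
\end{enumerate}
A closed index is not a multiple of $B$, so (R3) covers all new indices.
Closed neighbors have their profiles from an earlier round or a prepared old block, and in both cases $C\subseteq Q$.
Thus the tasks of a round are independent, and each takes $O(B^{1/8})$ time.
Each level has at most two exceptional tasks in $Q$, one at either end of the closed indices.

The tasks are run with $\epsilon$ unknown.
Every real they compute has the form $\alpha+\beta\epsilon$, since quantities that depend on $\epsilon$ are multiplied and divided only by ones that do not.
A comparison asks for the sign of such an expression.
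Its outcome is the same throughout \range\ unless $\beta\neq0$ and its \textit{root} $-\alpha/\beta$ lies in \range.
The tasks of a round, in all blocks, advance together, one comparison at a time, as shown in Figure~\ref{fig:search}.
Deciding all of these comparisons could take $\log n$ tests, which the early stages cannot afford.
Instead we use $O(\log B)$ tests and abandon the few blocks in which a comparison remains undecided.

\begin{figure}[t]
\noindent{\sffamily\small
\ind{2}for $t=1$ to $\tau$\\
\ind{4}for each round of (R1), (R2), (R3)\\
\ind{6}start the tasks of this round in all $t$-blocks that have not been abandoned\\
\ind{6}while some task is running\quad\{one iteration is a tick\}\\
\ind{8}advance each task to its next comparison, or to its end\\
\ind{8}$R$ = multiset of the roots of these comparisons that lie in \range\\
\ind{8}repeat $4\lg B_t$ times, or until $R$ is empty\\
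\ind{10}test a median of $R$, using the $(t-1)$-blocks; delete roots now outside \range\\
\ind{8}abandon each $t$-block that has a root left in $R$, dropping all of its tasks\\
\ind{8}give the remaining tasks the outcomes of their comparisons\\
\ind{4}mark the abandoned $t$-blocks blank; compute shortcuts in the others and mark them prepared\\
\ind{2}return \epshigh\par}
\caption{The search for \epsopt}\label{fig:search}
\hrulefill
\end{figure}

A stage has $O(B^{1/8}\log B)$ ticks.
In each, $|R|\leq n$ at first and every test at least halves it, so at most $n/B^4$ blocks are abandoned.
The abandoned blocks therefore have total length $O(nB^{1/8}\log B/B^3)=O(n/B^2)$, establishing (\ref{eq:blank}).
In the other blocks every comparison has the same outcome for all $\epsilon\in\range$, so the results are correct for all such $\epsilon$.

It remains to compute the shortcuts in a block $Q$ that was not abandoned.
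This requires no tests.
Let $D$ consist of the new indices of $Q$ and the entries of the prepared old blocks in $Q$.
Define the \textit{successor} of a new index $i$ to be $\nxt(i)$, and that of an old entry to be the target of its old shortcut.
We claim that a successor $j$ which is closed in $Q$ belongs to $D$.
If $j$ is not new then it is closed in a prepared old block $Q'$.
It is thus not the target of an old shortcut, so $j=\nxt(i)$ for a new index $i$.
Here $i\notin Q'$, as otherwise $i$ would be closed in $Q'$.
Hence $j$ is an entry of $Q'$, proving the claim.
Scanning $D$ from right to left therefore finds the shortcut in $Q$ of each of its members, from that of the successor, in constant time apiece.

The scan covers every entry $i$ of $Q$.
Indeed, if $i$ is not new then it is closed in a prepared old block $Q'$, and
\begin{equation}\label{eq:entries}
i\leq\nxt(\min Q)\leq\nxt(\min Q')\leq\nxt(i)\leq\max Q',
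\end{equation}
so $i$ is an entry of $Q'$.
Thus $Q$ is prepared.
Note also that by (\ref{eq:entries}), $Q'$ must be the old block containing $\nxt(\min Q)$.
So at most $A$ entries of $Q$ are not new.

In stage $\tau$ we have $n/B^4<1$, so nothing is abandoned and the single block \inter{1}{n} is prepared.
The function \nxt\ is then the same for all $\epsilon\in\range$, so these values are all feasible or all infeasible.
Those just above \epslow\ are infeasible, and hence $\epsopt=\epshigh$.
An $O(n)$ time test at this value, as in Section~\ref{sec:query}, produces an optimal approximation.

\subsection{Time Used During the Search}\label{sec:time}

Fix any $\epsilon$ in the final interval \range.
Every task, whether completed or dropped, behaved as it would for this $\epsilon$.
We can therefore use this one value to define closed indices, new indices, and the sets $C_i$ in all stages.
The work in a stage is as follows.

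\begin{enumerate}
\item There are $O(B^{1/8}\log^2B)=O(A^{1/4}\log^2A)$ feasibility tests.
By Fact~\ref{f:test} each takes $O(n/A^{7/8})$ time, for a total of $O(n/\sqrt{A})$.

\item There are $O((n/A)\log A)$ tasks that are exceptional or belong to (R2).
By (\ref{eq:blank}), there are $O(n/A^2)$ tasks whose node or index lies in a blank old block.
Each of these takes $O(A^{1/4})$ time, for a total of $O(n/\sqrt{A})$.

\item The remaining tasks of (R1) are for nodes longer than $A$, and take $O(n/A^{15/16})$ time in all.

\item Each remaining task of (R3) is for an index $i$ that is closed in its $t$-block but not in its $(t-1)$-block.
Since blocks are nested, this happens in at most one stage for each $i$.
The task takes $O(|C_i|^{1/8})$ time, so by (\ref{eq:sum}) these tasks take $O(n)$ time over all stages together.

\item Let $\nu_t$ be the number of new indices in stage $t$.
Each lies in a blank old block or is closed for the first time, so $\sum_t\nu_t=O(n)$.
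The new indices within an old block form an interval.
They can thus be listed and grouped by level in $O(n/A+\nu_t)$ time, using a table of levels built once in $O(n)$ time.

\item Computing shortcuts takes $O(n/A+\nu_t)$ time, plus constant time per entry of a prepared old block.
For $t<\tau$, the prepared $t$-blocks have at most $\nu_t+\lceil n/B\rceil A\leq\nu_t+2n/A$ entries, and we charge their use in stage $t+1$ to stage $t$.
\end{enumerate}

With linear time selection~\cite{BFPRT}, finding the medians during a tick takes time linear in the initial size of $R$.
This, and the other overhead of a tick, is charged to the comparisons made by the tasks.
The total time is therefore
\[
O(n)+\sum_{t=1}^{\tau}O\bigl(n/\sqrt{B_{t-1}}\bigr)=O(n).
\]
The space, including that of suspended tasks, is bounded by the time, and reading the data takes $\Omega(n)$.
Theorem~\ref{thm:main} is proved.

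\section{Final Comments}

For presorted weighted data and any fixed degree, finding an optimal $L_\infty$ approximation with $b$ pieces takes time proportional to that of reading the data, whatever the value of $b$.
This is an asymptotic result.
The branching factor $m$ is enormous, and for step functions the algorithm in~\cite{StoutStep} remains the practical choice.
The proof treats the pieces independently, so it does not cover splines or other continuous approximations.

The two applications in~\cite{StoutStep} inherit the linear bound.
The weighted $k$-center problem for sorted points on a line reduces in linear time to $k$-step approximation~\cite[Lemma~1]{CLW}.
In \textit{reduced isotonic regression} the $b$-step function is required to be nondecreasing.
Let $\epsilon_\mathrm{iso}$ be the least error of a nondecreasing function with any number of steps, which can be found in $\Theta(n)$ time for sorted weighted data~\cite[Theorem~1]{StoutIso}.
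Then $\epsilon=\max\{\epsilon_\mathrm{iso},\epsopt\}$ is a lower bound on the error of a reduced isotonic regression.
To attain it, take the greedy steps for $\epsilon$, of which there are at most $b$, and give each step $S$ the value $\max_{i\in S}l_i$.
Let $j$ be the first index after $S$.
Since $\epsilon\geq\epsilon_\mathrm{iso}$ we have $u_j\geq\max_{i\in S}l_i$.
As $S\cup\{j\}$ is not fittable, it follows that $l_j>\min_{i\in S}u_i\geq\max_{i\in S}l_i$.
The step values therefore increase, and an optimal $L_\infty$ $b$-step reduced isotonic regression has been found in $\Theta(n)$ time.

\begin{thebibliography}{99}

\bibitem{SMAWK} Aggarwal, A, Klawe, MM, Moran, S, Shor, P, and Wilber, R,
``Geometric applications of a matrix-searching algorithm'',
\textit{Algorithmica} 2 (1987), pp.~195--208.

\bibitem{BHJ} B\'ar\'any, I, Hubard, A, and Jer\'onimo, J,
``Slicing convex sets and measures by a hyperplane'',
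\textit{Discrete Comput.\ Geom.} 39 (2008), pp.~67--75.

\bibitem{BDK} Bhattacharya, B, Das, S, and Kameda, T,
``Linear-time fitting of a $k$-step function'',
arXiv:1512.07537 (2015).

\bibitem{BFPRT} Blum, M, Floyd, RW, Pratt, V, Rivest, RL, and Tarjan, RE,
``Time bounds for selection'',
\textit{J.\ Comput.\ Sys.\ Sci.} 7 (1973), pp.~448--461.

\bibitem{CLW} Chen, DZ, Li, J, and Wang, H,
``Efficient algorithms for the one-dimensional $k$-center problem'',
arXiv:1301.7512 (2013).

\bibitem{CW1} Chen, DZ and Wang, H,
``Approximating points by a piecewise linear function'',
\textit{Algorithmica} 66 (2013), pp.~682--713.

\bibitem{CW2} Chen, DZ and Wang, H,
``A note on searching line arrangements and applications'',
\textit{Info.\ Proc.\ Let.} 113 (2013), pp.~518--521.

\bibitem{Clarkson} Clarkson, KL,
``Las Vegas algorithms for linear and integer programming when the dimension is small'',
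\textit{J.\ ACM} 42 (1995), pp.~488--499.

\bibitem{FBS} Fern\'andez-Baca, D and Slutzki, G,
``Optimal parametric search on graphs of bounded tree-width'',
\textit{J.\ Algorithms} 22 (1997), pp.~212--240.

\bibitem{FV1} Fournier, H and Vigneron, A,
``Fitting a step function to a point set'',
\textit{Algorithmica} 60 (2011), pp.~95--109.

\bibitem{FV2} Fournier, H and Vigneron, A,
``A deterministic algorithm for fitting a step function to a weighted point-set'',
\textit{Info.\ Proc.\ Let.} 113 (2013), pp.~51--54.

\bibitem{Fred} Frederickson, GN,
``Optimal algorithms for tree partitioning'',
\textit{Proc.\ Symp.\ Discrete Algorithms} (SODA) (1991), pp.~168--177.

\bibitem{FZ} Frederickson, GN and Zhou, S,
``Optimal parametric search for path and tree partitioning'',
arXiv:1711.00599 (2017).

\bibitem{KS} Karlin, S and Studden, WJ,
\textit{Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, 1966.

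\bibitem{Liu} Liu, J-Y,
``A randomized algorithm for weighted approximation of points by a step function'',
\textit{COCOA} 1 (2010), pp.~300--308.

\bibitem{Mat} Matou\v{s}ek, J,
``Reporting points in halfspaces'',
\textit{Comput.\ Geom.} 2 (1992), pp.~169--186.

\bibitem{Megiddo} Megiddo, N,
``Applying parallel computation algorithms in the design of serial algorithms'',
\textit{J.\ ACM} 30 (1983), pp.~852--865.

\bibitem{ORourke} O'Rourke, J,
``An on-line algorithm for fitting straight lines between data ranges'',
\textit{Comm.\ ACM} 24 (1981), pp.~574--578.

\bibitem{SZ} Steiger, W and Zhao, J,
``Generalized ham-sandwich cuts for well separated point sets'',
\textit{Proc.\ Canadian Conf.\ Comput.\ Geom.} (CCCG) (2008).

\bibitem{StoutStep} Stout, QF,
``An algorithm for $L_\infty$ approximation by step functions'',
arXiv:1412.2379 (2014).

\bibitem{StoutIso} Stout, QF,
``$L_\infty$ isotonic regression for linear, multidimensional, and tree orders'',
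arXiv:1507.02226 (2015).

\end{thebibliography}
\end{document}
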